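# A Short Convergence Proof for an Interior Point Method for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem $LCP(M,q)$ asks for $z\geqslant0$ with $Mz+q\geqslant0$ and $z^T(Mz+q)=0$. We assume throughout that $M$ is symmetric and positive definite. Elfoutayeni and Khaladi rewrote this problem as a convex quadratic program and applied a logarithmic barrier method to it. Started at a well centred interior point with penalty parameter at most $2^{O(L)}$, their method reaches accuracy $2^{-O(L)}$ in $O(\sqrt nL)$ iterations and $O(n^{3.5}L)$ arithmetic operations, where $L$ is the input length.

We give a short, self-contained proof of this theorem, for the same algorithm and the same range of parameters. It uses one identity twice. Applied to two successive iterates, the identity keeps the method in the interior; applied to an iterate and the solution, it bounds the error. For rational data we also show that one extra variable supplies a starting point and one final linear system gives the exact solution, within the same bounds.

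**Keywords:** Linear Complementarity Problem, Convex Quadratic Programming, Symmetric Positive Definite Matrix, Interior Point Algorithm

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ be symmetric and positive definite, and let $q\in\mathbb R^n$. The linear complementarity problem $LCP(M,q)$ consists in finding $z\in\mathbb R^n$ with

$$z\geqslant0,\qquad Mz+q\geqslant0,\qquad\langle z,Mz+q\rangle=0 .$$

For its theory and applications see Cottle, Pang and Stone [2]. Kojima, Mizuno and Yoshise [5] solved it in polynomial time by following the central path. Goldfarb and Liu [4] obtained $O(\sqrt nL)$ iterations for a primal barrier method in convex quadratic programming. Elfoutayeni and Khaladi [3], following Benouahboun and Mansouri [1], applied a method of this kind to $LCP(M,q)$. Their main theorem [3, Theorem 7, Proposition 8 and Corollary 10] is the subject of this paper. Their proof goes through four auxiliary lemmas and quotes the existence and uniqueness of the solution.

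The shortest analyses of such methods known to us are those of Tseng [8], [9], of Roos and Vial [7], and of Ma, Végh and Vladu [6, Sections 3.1 and 4.2]. The last one treats a different Newton direction and a larger class of matrices. These proofs define a centrality error and use it to bound the step, through a projection or a matrix norm. They then show that a Newton step squares the error, and estimate how it grows when the penalty parameter decreases.

Here these stages are replaced by the sign of a single inner product, displayed in (8), which bounds each step directly by the preceding one. The identity that gives this sign also gives the uniqueness of the solution, the convergence of the iterates, and the error bound needed for rounding.

The ingredients are classical, and the saving lies in the way they are combined. Lemma 1 is the monotonicity of the optimality system. The product $(1+u)(1-u)=1-u^2$ underlies [6]–[9] and appears in [3] in the estimate of the gap. Two successive Newton equations are already compared in [3]. The idea of an artificial variable and of a final rounding goes back, for this problem, to [5]. We give a version that preserves symmetry and positive definiteness, so that it needs no further convergence analysis.

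We write $\langle x,y\rangle$ for the inner product, $\|x\|$ for the Euclidean norm, $I$ for the identity matrix and $e$ for a vector of ones. Inequalities, products $xy$ and quotients $x/y$ of vectors are taken componentwise, and $x^{(k)}$ is the value of $x$ after $k$ iterations. The length of a binary coding of $(M,q)$ is $L\geqslant n$. As in [3], we count arithmetic operations and not bit operations. The symbol $o(\cdot)$ of that paper is read as $O(\cdot)$.

Section 2 gives the reformulation and the algorithm, and Section 3 completes the proof of the main theorem. Section 4 is a supplement that removes the assumption on the starting point and computes the exact solution. Section 5 gives an example, which also shows that the explicit count in [3, Proposition 9] has to be corrected.

## 2. Equivalent reformulation of the problem

Consider the convex quadratic programming problem $(CQPP)$

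$$\min\ f(z):=\langle z,Mz+q\rangle\quad\text{subject to}\quad s\geqslant0,$$

where the $2n$ constraints are collected in one vector:

$$s=s(z):=\begin{pmatrix}Mz+q\\ z\end{pmatrix}=Az+\begin{pmatrix}q\\0\end{pmatrix},\qquad A:=\begin{pmatrix}M\\ I\end{pmatrix}.$$

The stationarity equation for a multiplier $\lambda\in\mathbb R^{2n}$ is

$$A^T\lambda=2Mz+q.\tag{1}$$

Put

$$S:=\{z:\ s(z)>0\},\qquad T:=\{(z,\lambda):\ \text{(1) holds},\ s(z)\geqslant0,\ \lambda\geqslant0\}.$$

**Lemma 1.** *If $(z,\lambda)$ and $(z',\lambda')$ satisfy (1), and $s=s(z)$, $s'=s(z')$, then*

$$\langle s'-s,\lambda'-\lambda\rangle=2\langle z'-z,M(z'-z)\rangle\geqslant0 .$$

**Proof.** We have $s'-s=A(z'-z)$ and $A^T(\lambda'-\lambda)=2M(z'-z)$. ∎

**Theorem 2.** *The problem $LCP(M,q)$ has exactly one solution $z^*$, which is also the only minimizer of $(CQPP)$. Every $(z,\lambda)\in T$ satisfies*

$$2\langle z-z^*,M(z-z^*)\rangle\leqslant\langle s,\lambda\rangle.\tag{2}$$

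**Proof.** The coercive function $\frac12\langle z,Mz\rangle+\langle q,z\rangle$ attains its minimum over $z\geqslant0$ at some $z^*$. Its gradient $w^*:=Mz^*+q$ at that point is nonnegative, and $w_i^*=0$ whenever $z_i^*>0$. So $z^*$ is a solution.

With $s^*=(w^*,z^*)$ and $\lambda^*:=(z^*,w^*)$ we have $(z^*,\lambda^*)\in T$ and $\langle s^*,\lambda^*\rangle=0$. By Lemma 1 the left side of (2) equals $\langle s,\lambda\rangle-\langle s,\lambda^*\rangle-\langle s^*,\lambda\rangle$, which proves (2). Any solution gives in the same way a point of $T$ with $\langle s,\lambda\rangle=0$, so it equals $z^*$ by (2). Finally, $f$ is nonnegative on the feasible set, and its zeros there are the solutions of $LCP(M,q)$. ∎

For $z\in S$ and $\mu>0$, the Newton direction $d$ of the penalized function $f-\mu\sum_i\ln s_i$ is defined by

$$\big(2M+\mu A^T\operatorname{diag}(s)^{-2}A\big)\,d=\mu A^T(e/s)-(2Mz+q).\tag{3}$$

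The matrix on the left is positive definite, so $d$ exists and is unique. In terms of the relative step $u:=(Ad)/s$, equation (3) reads

$$A^T\big(\mu(e-u)/s\big)=2M(z+d)+q.\tag{4}$$

Fix $0<\delta<1/2$ and define $\theta\in(0,1)$ by

$$2\delta^2+2\theta\sqrt n=(1-\theta)\delta,\qquad\text{that is,}\qquad\theta=\frac{\delta-2\delta^2}{\delta+2\sqrt n}.\tag{5}$$

Then $1-\theta=2(\delta^2+\sqrt n)/(\delta+2\sqrt n)$, and the following is exactly the algorithm of [3].

**Algorithm**

**(Initialization)** Take $z^{(0)}\in S$, $\mu_0>0$, a tolerance $\epsilon>0$, and $k=0$.

**(Iteration)** Solve (3) at $(z^{(k)},\mu_k)$ to get $d^{(k)}$ and $u^{(k)}$. Put $z^{(k+1)}:=z^{(k)}+d^{(k)}$ and $\mu_{k+1}:=(1-\theta)\mu_k$. The new constraint values and multipliers are

$$s^{(k+1)}=s^{(k)}\big(e+u^{(k)}\big),\qquad\lambda^{(k+1)}:=\mu_k\big(e-u^{(k)}\big)/s^{(k)}.\tag{6}$$

**(Stopping criterion)** Stop if $g_{k+1}:=\langle s^{(k+1)},\lambda^{(k+1)}\rangle<\epsilon$. Otherwise increase $k$ by one and repeat.

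By (4), every pair $(z^{(k+1)},\lambda^{(k+1)})$ satisfies (1), whatever the signs of its components.

## 3. Convergence

The starting assumption of [3] is that each of the two halves of $u^{(0)}$, namely $(Md^{(0)})/(Mz^{(0)}+q)$ and $d^{(0)}/z^{(0)}$, has norm at most $\delta$. We need only the weaker condition

$$z^{(0)}\in S,\qquad\|u^{(0)}\|^2\leqslant2\delta^2.\tag{7}$$

Statements about all $k$ refer to the iteration continued without the stopping test.

**Theorem 3.** *If (7) holds, then for every $k\geqslant0$:*

*(a) $z^{(k+1)}\in S$ and $(z^{(k+1)},\lambda^{(k+1)})\in T$;*

*(b) $g_{k+1}=\mu_k\big(2n-\|u^{(k)}\|^2\big)$;*

*(c) $\|u^{(k+1)}\|\leqslant\delta$.*

**Proof.** By induction we may assume that $z^{(k)}\in S$ and that $u:=u^{(k)}$ satisfies $\|u\|^2\leqslant2\delta^2<1$. Then both vectors in (6) are positive, which gives (a). Call them $s$ and $\lambda$. Their product is $s\lambda=\mu_k(e-u^2)$, and summing its components gives (b).

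Let $v:=u^{(k+1)}$, and let $s',\lambda'$ be the vectors of the next iteration. By (6),

$$s'-s=sv,\qquad s\lambda'=(1-\theta)\mu_k(e-v).$$

Lemma 1, together with $|v_i|\leqslant\|v\|$ and $\sum_i|v_i|\leqslant\sqrt{2n}\,\|v\|$, now gives

$$
\begin{aligned}
0\leqslant\frac{\langle s'-s,\lambda'-\lambda\rangle}{\mu_k}
&=\sum_{i=1}^{2n}v_i\big(u_i^2-\theta-(1-\theta)v_i\big)\\
&\leqslant\|v\|\Big(\|u\|^2+\theta\sqrt{2n}-(1-\theta)\|v\|\Big).
\end{aligned}\tag{8}
$$

By (5) we have $\|u\|^2+\theta\sqrt{2n}\leqslant(1-\theta)\delta$. Hence $\|v\|\leqslant\delta$. ∎

**Corollary 4.** *If (7) holds, then $z^{(k)}\to z^*$, and the algorithm stops after at most*

$$2+\frac{\delta+2\sqrt n}{\delta-2\delta^2}\,\max\Big\{0,\ \ln\frac{2n\mu_0}{\epsilon}\Big\}\tag{9}$$

*iterations. If moreover $\delta$ is fixed, $\mu_0\leqslant2^{O(L)}$ and $\epsilon\geqslant2^{-O(L)}$, it uses $O(\sqrt nL)$ iterations and $O(n^{3.5}L)$ arithmetic operations.*

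**Proof.** By Theorem 3(b), $g_{k+1}\leqslant2n\mu_0\exp(-\theta k)$. This gives (9), and by (2) it gives $z^{(k)}\to z^*$. Each iteration forms and solves the system (3), which takes $O(n^3)$ operations. ∎

This completes the proof of the main theorem. Parts (c) and (b) of Theorem 3 imply Theorem 7 and Proposition 8 of [3], and Corollary 4 contains Corollary 10 of [3].

## 4. Starting point and exact solution

In [3] the starting point is assumed to be given, and $z^*$ is obtained as a limit. For rational data both restrictions can be removed by running the same algorithm in dimension $n+1$.

**Theorem 5.** *Let $M$ and $q$ be rational, with $M$ symmetric and positive definite. Then $z^*$ can be computed exactly from $M$ and $q$ alone, with $O(\sqrt nL)$ iterations of the algorithm and $O(n^{3.5}L)$ arithmetic operations in all.*

**Proof.** *Sizes.* Let $\Delta:=\prod(|a|+b)$, the product being taken over all entries $a/b$ of $[M\ q]$, written in lowest terms with $b\geqslant1$. Then $2^n\leqslant\Delta\leqslant2^{O(L)}$. Expanding a minor of $[M\ q]$ shows that its modulus is at most $\Delta$, and that it becomes an integer on multiplication by $\prod b\leqslant\Delta$. So nonzero minors have modulus in $[\Delta^{-1},\Delta]$.

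Let $B:=\{i:z_i^*>0\}$. The $n$ numbers $z_i^*$ $(i\in B)$ and $w_i^*$ $(i\notin B)$ solve the square system $w^*-Mz^*=q$, whose determinant is $\pm\det M_{BB}\neq0$. By Cramer's rule these numbers, like the entries of $M^{-1}$, are up to sign quotients of two minors (the empty minor being $1$). With $\kappa:=\Delta^2$ we therefore have

$$w^*\leqslant\kappa e,\qquad z_i^*\geqslant1/\kappa\ \ (i\in B),\qquad|(M^{-1})_{ij}|\leqslant\kappa.\tag{10}$$

*Starting point.* Put

$$y:=M^{-1}(\kappa e-q),\qquad t:=\max\{1,y_1,\dots,y_n\},\qquad p:=y-te\leqslant0,\qquad\mu_0:=\kappa t.$$

By (10), $\mu_0\leqslant2^{O(L)}$. Define

$$\bar M:=\begin{pmatrix}M&Mp\\ p^TM&\langle p,Mp\rangle+\mu_0\end{pmatrix},\qquad\bar q:=\begin{pmatrix}q\\ \langle p,q-\kappa e\rangle\end{pmatrix}.$$

For $\bar z=(z,\zeta)\in\mathbb R^{n+1}$ and $x:=z+\zeta p$ we have

$$\langle\bar z,\bar M\bar z\rangle=\langle x,Mx\rangle+\mu_0\zeta^2,\qquad
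\bar w:=\bar M\bar z+\bar q=\begin{pmatrix}Mx+q\\ \langle p,Mx+q-\kappa e\rangle+\mu_0\zeta\end{pmatrix}.\tag{11}$$

Thus $\bar M$ is symmetric and positive definite. The solution of $LCP(\bar M,\bar q)$ is $(z^*,0)$, because $\langle p,w^*-\kappa e\rangle\geqslant0$.

At $\bar z=(te,1)$ we have $x=y$ and $\bar w=(\kappa e,\mu_0)$. So this point is interior and $\bar z\bar w=\mu_0e$. The right side of (3) there is

$$\bar M(\mu_0e/\bar w-\bar z)+(\mu_0e/\bar z-\bar w)=0 .$$

Hence (7) holds at this point, with $u^{(0)}=0$.

*Exact solution.* Run the algorithm on $(\bar M,\bar q)$ from this point, with $\delta=1/4$ and $\epsilon=1/(2\kappa^3)$. By (9) it stops after $O(\sqrt nL)$ iterations, each of cost $O(n^3)$, at some $(z,\zeta)$. For $h:=z+\zeta p-z^*$, relations (2) and (11) give $\langle h,Mh\rangle<\epsilon/2$. The Cauchy–Schwarz inequality for the inner product defined by $M$ then gives

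$$h_i^2\leqslant(M^{-1})_{ii}\,\langle h,Mh\rangle<\frac1{4\kappa^2}.$$

By (10), $B=\{i:\ z_i+\zeta p_i>1/(2\kappa)\}$. It remains to solve $M_{BB}z_B^*=-q_B$ and to set the other components to zero. ∎

Square roots can be avoided. The proof of Theorem 3 is unchanged if $\sqrt n$ is replaced by $\lceil\sqrt n\,\rceil$ in (5), and then (9) holds with the same replacement.

## 5. Numerical example

Since Theorem 3(b) is an equality, it also bounds the number of iterations from below.

**Example 6.** Take the matrix of [3, Example 11] and $q=e-Me$:

$$M=\begin{bmatrix}100&-2&-3&-4\\-2&50&-6&-7\\-3&-6&100&-11\\-4&-7&-11&200\end{bmatrix},\qquad q=\begin{bmatrix}-90\\-34\\-79\\-177\end{bmatrix}.$$

Let $z^{(0)}=e$, $\mu_0=1$, $\delta=1/4$ and $\epsilon=10^{-6}$. Then $s^{(0)}=e$, $u^{(0)}=0$ and $\theta=1/34$, so Theorem 3 gives

$$\Big(8-\frac1{16}\Big)\Big(\frac{33}{34}\Big)^{k-1}\leqslant g_k\leqslant8\Big(\frac{33}{34}\Big)^{k-1}.$$

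| Iteration | Lower bound for $g_k$ | Upper bound for $g_k$ |
|---|---|---|
| $k=32$ | $3.14$ | $3.18$ |
| $k=533$ | $1.005\cdot10^{-6}$ | $1.014\cdot10^{-6}$ |
| $k=534$ | $0.975\cdot10^{-6}$ | $0.984\cdot10^{-6}$ |

The algorithm therefore stops after exactly $534$ iterations, while (9) allows $542$.

The count stated in [3, Proposition 9] is

$$\frac{\delta+2\sqrt n}{\delta-\delta^2+\sqrt n}\,\ln\frac{2(\delta+\sqrt n)^2\mu_0}{\epsilon},$$

which is less than $32$ here. That formula is thus false as printed: its derivation drops the factor $2$ in $\mu_{k+1}/\mu_k$. The bound (9) replaces it and has the order $O(\sqrt nL)$ announced in [3].

## Conclusion

For symmetric positive definite $M$, the convergence theorem of [3] follows from two uses of Lemma 1. The first gives the error bound (2). The second gives the step bound (8), which keeps every iterate interior when the start satisfies (7). For rational data, one extra variable provides such a start, and the exact solution is obtained in $O(\sqrt nL)$ iterations and $O(n^{3.5}L)$ arithmetic operations.
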